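\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Spatial correlation and decoding of the mean in $q$-Gaussian ensembles:\\
a critical size $N=4$ for $q<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In an $N$-unit $q$-Gaussian ensemble with $0<q<1+2/N$, the Fisher information
on the mean decreases as the spatial correlation $s$ increases. We ask whether
the same is true of the optimal performance in every decoding task, when $q$,
$s$ and the variance are known to the decoder. We prove that
(1) for $q\ge1$ or $N\ge4$, an increase in $s$ improves no task, and
(2) for $q<1$ and $N=2,3$, every sufficiently small increase in $s$ strictly
improves some task based on a single response.
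The case $N=4$ is settled by an exact rule for cutting a $q$-Gaussian into
narrower ones, applied along the roots of the Chebyshev cubic.
For linear codes of a $d$-component stimulus with common $q$ and $N$, we prove that
(3) a larger Fisher information matrix guarantees at least equal performance
in all tasks exactly when $q=1$, or $d=1$ and $q>1$, or $d=1$ and $N\ge4$.
\end{abstract}

\maketitle

\section{Introduction}

Whether correlated variability helps or hinders a neuronal population code is
often decided by computing the Fisher information \cite{Abbott99,Hu13}.
Hasegawa \cite{Hasegawa09} carried out this calculation for $N$ equally
correlated units in the nonextensive statistics, where the responses follow a
$q$-Gaussian distribution. For the mean $\mu$ he found the generalized Fisher
information (GFI)
\begin{equation}
g_{\mu\mu}=\frac{N}{\sigma_q^2\,[1+(N-1)s]},
\label{eq:gfi}
\end{equation}
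where $\sigma_q^2$ is the escort variance and $s$ the degree of correlation.
The GFI is $q$ times the ordinary Fisher information. By this measure,
correlation is detrimental for all $q$ and $N$.

The Fisher information, however, concerns only the discrimination of nearby
stimuli. To call correlation detrimental without naming a task, one should
show that the less correlated ensemble does at least as well for every prior
and every payoff. This is Blackwell's comparison of experiments
\cite{Blackwell53,LeCam64,Torgersen91}.

For Gaussian responses the two comparisons agree. Hansen and Torgersen
\cite{Hansen74} showed that linear normal experiments with known variance are
ordered exactly as their information matrices are. Shaked and Tong
\cite{Shaked92} proved that positive dependence among normal variables reduces
the information on their common mean in Blackwell's sense. For non-Gaussian
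noise, the classical results concern an observation without ancillary data.
One location experiment is then better than another only if the second noise
is the first plus an independent variable \cite{Boll55}. Narrower noise need
not be better \cite{Stone61,Lehmann88}: for uniform noise, the ratio of the
widths must be an integer.

These results do not decide the question for $q<1$, where the $q$-Gaussian has
compact support. The differences between the units do not depend on $\mu$, but
they reveal the width of the noise in the population average. That width is
random, with a law depending on $N$, and a wide noise can be imitated by
mixing shifted noises of several smaller widths. We show that the available
widths suffice for every increase in $s$ exactly when $N\ge4$, whatever the
value of $q\in(0,1)$. We also determine all cases in which the criterion of
Ref.~\cite{Hansen74} carries over to $q$-Gaussian linear codes with common $q$
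and $N$. We know of no earlier treatment of either question.

Section II defines the comparison and reduces the ensemble to a location
problem with a random width. Section III states and proves the result on the
$s$ dependence. Section IV treats stimuli with several components, and Sec.~V
summarizes. Two integral identities are proved in the Appendix.

\section{Ensembles and decoding tasks}

\subsection{Probability distribution function}

Throughout, $N\ge2$ and $0<q<1+2/N$. A {\it linear code} $\cE$ assigns to a
stimulus $\theta\in\mathbb{R}^d$ a response $x\in\mathbb{R}^N$ with density
\begin{equation}
p(x|\theta)\propto
\left[1-\frac{1-q}{2\nu_q}\,(x-A\theta)^T\Sigma^{-1}(x-A\theta)\right]_+^{1/(1-q)},
\qquad \nu_q=\frac{N+2-Nq}{2},
\label{eq:pdf}
\end{equation}
read as a Gaussian for $q=1$. Here $A$ is an $N\times d$ matrix of rank $d$,
and $\Sigma$ is positive definite. The decoder knows $q$, $A$ and $\Sigma$.

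The ensemble of Ref.~\cite{Hasegawa09}, denoted by $\cE_s$, has
\begin{equation}
\theta=\mu,\qquad A=(1,\dots,1)^T,\qquad
\Sigma_{ij}=\sigma_q^2\,[\delta_{ij}+s(1-\delta_{ij})],
\end{equation}
with $-1/(N-1)<s<1$. By the spherical symmetry of the whitened noise and
Eq.~(\ref{eq:gfi}), the GFI matrix of a general code is $G=A^T\Sigma^{-1}A$.

\subsection{Comparison of codes}

A {\it task} consists of finitely many stimuli $\theta_i$ with prior
probabilities $\pi_i$, finitely many actions $a$, and real payoffs $u(a,i)$.
Its {\it value} is the best expected payoff obtainable from one response,
\begin{equation}
\int\max_a\sum_i\pi_i\,u(a,i)\,p(x|\theta_i)\,dx .
\label{eq:value}
\end{equation}
We write $\cE\succeq\cE'$ if every task has at least as large a value for
$\cE$ as for $\cE'$.

We use the Blackwell--Le Cam randomization criterion
\cite{Blackwell53,LeCam64,Torgersen91}. For families of densities on Euclidean
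spaces, it states that $\cE\succeq\cE'$ if and only if a single Markov kernel
carries $p(\cdot|\theta)$ to $p'(\cdot|\theta)$ for every $\theta$.

\subsection{Reduction to a random width}

Let $q\ne1$, and take the upper signs below for $q<1$ and the lower ones for
$q>1$. With $\kappa^2=2\nu_q/|1-q|$, the vector
$z=\Sigma^{-1/2}(x-A\theta)/\kappa$ has a density proportional to
$(1\mp|z|^2)_+^{1/(1-q)}$. Its component $z_\perp$ orthogonal to the columns
of $\Sigma^{-1/2}A$ is a function of $x$ alone. Put
\begin{equation}
Y=G^{-1}A^T\Sigma^{-1}x,\qquad W=(1\mp|z_\perp|^2)^{1/2},\qquad
S=\kappa\,G^{-1/2},
\end{equation}
and define $\xi\in\mathbb{R}^d$ by
\begin{equation}
Y=\theta+WS\xi .
\label{eq:red}
\end{equation}
Then $1\mp|z|^2=W^2(1\mp|\xi|^2)$. Hence $(Y,W)$ is sufficient, $W$ and $\xi$
are independent, and $\xi$ has a density proportional to
$(1\mp|\xi|^2)_+^{1/(1-q)}$. The laws of $W$ and $\xi$ depend only on
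$(q,N,d)$. In particular, codes with the same $(q,N,d)$ and the same $G$ are
equivalent.

For $q<1$ we write
\begin{equation}
k=\frac{1}{1-q}>1 .
\end{equation}
The density of $z_\perp$ is proportional to $W^{2k+d}$ on the unit ball (and
$W=1$ if $N=d$), so $E[W^{-k-1}]<\infty$. For $d=1$, polar coordinates show
that the density of $W$ is proportional to $f_N(w)/w$, where
\begin{equation}
f_N(w)=w^{2k+3}(1-w^2)^{(N-3)/2}\,\one\{0<w<1\}.
\label{eq:fN}
\end{equation}

\section{Dependence on the spatial correlation}

For $\cE_s$, the statistic $Y$ is the population average and $S$ is the number
$c=\kappa/\sqrt{g_{\mu\mu}}$. Raising $s$ to $s'$ at fixed $q$, $N$ and
$\sigma_q^2$ multiplies $c$ by
\begin{equation}
\rho=\left[\frac{1+(N-1)s'}{1+(N-1)s}\right]^{1/2}>1 .
\end{equation}

\begin{theorem}
Let $-1/(N-1)<s<s'<1$.

(a) If $q\ge1$ or $N\ge4$, then $\cE_s\succeq\cE_{s'}$.

(b) Let $q<1$ and $N=2$ or $3$, and suppose that
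\begin{equation}
\rho^{k+1}+\rho^{-k-2}<2,
\label{eq:range}
\end{equation}
which holds for all $s'>s$ sufficiently close to $s$. Then some task has a
strictly larger value for $\cE_{s'}$ than for $\cE_s$, and another has a
strictly smaller one.
\end{theorem}

The proof uses only Eq.~(\ref{eq:red}) with $d=1$. It therefore applies to any
two codes of a scalar stimulus with common $q$ and $N$, with
$\rho=(G/G')^{1/2}>1$.

\subsection{The case $q\ge1$}

This case follows from known results. For $q=1$ it is contained in
Ref.~\cite{Hansen74}. For $q>1$, $\xi$ is a rescaled Student variable, which
is self-decomposable \cite{Halgreen79}: for each $\rho>1$ there is an
independent $\xi'$ such that $\xi+\xi'$ has the law of $\rho\xi$. The required
kernel is $(Y,W)\mapsto(Y+cW\xi',W)$.

\subsection{The case $q<1$ and $N\ge4$}

Let $B_w(y)\propto w^{-2k-1}(w^2-y^2)_+^k$ be the density of $w\xi$. Fix a
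task, and let $\cV(w)$ be its value when $\mu+w\xi$ is observed. The function
$\cV$ is bounded and continuous on $(0,\infty)$. Because $W$ is observed, the
value for the ensemble is, up to a positive constant factor,
\begin{equation}
U(c)=\int_0^\infty\cV(cw)f_N(w)\,\frac{dw}{w}
=\int_0^\infty\cV(t)f_N(t/c)\,\frac{dt}{t}.
\end{equation}
For a function $\phi$ of bounded variation on $(0,\infty)$, define
\begin{equation}
\Delta_c[\phi]=-\int_0^\infty\cV(cw)\,d\phi(w).
\end{equation}
For $N\ge4$ the function $f_N$ is absolutely continuous, and Fubini's theorem
gives
\begin{equation}
U(\rho c)-U(c)=\int_c^{\rho c}\Delta_b[f_N]\,\frac{db}{b}.
\end{equation}
It thus suffices to prove $\Delta_c[f_N]\le0$ for all $c>0$.

Note that $\Delta_c[\phi(\cdot/v)]=\Delta_{cv}[\phi]$. Also, $\Delta_c$
commutes with mixtures of functions whose total variations are integrable, as
they are in all the mixtures below.

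\vspace{0.3cm}\noindent{\bf Cutting a $q$-Gaussian}

A uniform density on an interval is a mixture of the uniform densities on any
two pieces into which the interval is cut. This observation underlies the
uniform example of Ref.~\cite{Lehmann88}. We need its analog for $B_w$. For
$\ell,\ell'>0$, put
\begin{equation}
\phi_{\ell,\ell'}(w)=
\left[\ell^{k+1}(w-\ell)_+^k+\ell'^{\,k+1}(w-\ell')_+^k\right]
\one\{w<\ell+\ell'\}.
\end{equation}

\begin{lemma}
Let $v=\ell+\ell'$. Then $B_v$ is a mixture of translates of the densities
$B_w$, in which $w$ has the distribution function
$\phi_{\ell,\ell'}(w)/[v(\ell\ell')^k]$ on $(0,v)$.
\end{lemma}

The proof is in the Appendix. Representations of beta laws by shrunken copies
of themselves are familiar from stick breaking and iterated random maps
\cite{Sethuraman94,Diaconis99,Hitczenko12,McKinlay14}, and the chain
corresponding to $k=1$, $\ell=\ell'$ appears in Ref.~\cite{McKinlay15}. What
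we need here is the freedom to choose the cut point.

The expression (\ref{eq:value}) is convex in the noise density and is
unchanged when that density is translated. Lemma 1, scaled by $c$, therefore
shows that $\cV(cv)$ is at most the average of $\cV(cw)$ over the mixture.
Since $\phi_{\ell,\ell'}$ rises from $0$ to $v(\ell\ell')^k$ on $(0,v)$ and
drops to $0$ at $v$, this says that
\begin{equation}
\Delta_c[\phi_{\ell,\ell'}]\le0 .
\label{eq:cut}
\end{equation}

\vspace{0.3cm}\noindent{\bf The critical size $N=4$}

We have $f_4(w)=w^{2k}\psi(w)$, where $\psi(w)=w^3\sqrt{(1-w^2)_+}$. For
$0<\eta<1$, put
\begin{equation}
D(w,\eta)=\psi\!\left(\frac{1+\eta}{2}\,w\right)
-\psi\!\left(\frac{1-\eta}{2}\,w\right),\qquad
w_\eta=\sqrt{\frac{3}{3+\eta^2}} .
\end{equation}
The next lemma, also proved in the Appendix, does not involve $k$.

\begin{lemma}
For $0<\eta<1$ we have $D(w_\eta,\eta)=\psi(w_\eta)$. Moreover, there is a
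positive measure $\Lambda_\eta$ on $(0,1)$, depending measurably on $\eta$,
such that for all $w>0$
\begin{equation}
[\psi(w)-D(w,\eta)]\,\one\{w<w_\eta\}=\int\psi(w/v)\,\Lambda_\eta(dv).
\label{eq:lem2}
\end{equation}
\end{lemma}

We average the cuts with $\ell=\sin\beta$ and $\ell'=\sin(\pi/3-\beta)$:
\begin{equation}
\phi(w)=\frac{4^k}{2}\int_0^{\pi/3}\phi_{\ell,\ell'}(w)\,\sin3\beta\,d\beta .
\end{equation}
By Eq.~(\ref{eq:cut}), $\Delta_c[\phi]\le0$ for all $c$. We now compare $\phi$
with $f_4$. Both vanish for $w\ge1$, because
$\ell+\ell'=\cos(\beta-\pi/6)\le1$.

Let $0<w<1$. The two terms of $\phi_{\ell,\ell'}$ contribute equally, by the
symmetry $\beta\mapsto\pi/3-\beta$. Since
$\sin\beta\sin3\beta\,d\beta=d\psi(\ell)$, we obtain
\begin{equation}
\phi(w)=\int_0^{\sqrt3/2}[4\ell(w-\ell)]_+^k\,\one\{w-\ell<\ell'\}\,d\psi(\ell).
\end{equation}
Here $\ell'$ is the positive root of $\ell^2+\ell\ell'+\ell'^2=3/4$. For
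$0<\ell<w$, the conditions $\ell<\sqrt3/2$ and $w-\ell<\ell'$ are thus
together equivalent to
\[
\ell^2+\ell(w-\ell)+(w-\ell)^2<3/4 .
\]
Substitute $\ell=w(1+\tau)/2$ with $|\tau|<1$. The last inequality becomes
$|\tau|<\eta_w$, where $\eta_w=\sqrt{3(1-w^2)}/w$, and
$4\ell(w-\ell)=w^2(1-\tau^2)$.

Let $m$ be the probability measure $2k\eta(1-\eta^2)^{k-1}d\eta$ on $(0,1)$.
Then $(1-\tau^2)^k=m\{\eta>|\tau|\}$, and exchanging the integrations gives
\begin{equation}
\phi(w)=w^{2k}\int_0^1D\big(w,\min(\eta,\eta_w)\big)\,m(d\eta).
\end{equation}
The condition $\eta<\eta_w$ is the same as $w<w_\eta$. When it fails, the
integrand is $D(w,\eta_w)$, which equals $\psi(w)$ by the first part of
Lemma 2. Equation (\ref{eq:lem2}) now yields
\begin{equation}
f_4(w)=\phi(w)+\int f_4(w/v)\,\Lambda(dv),\qquad
\Lambda(dv)=v^{2k}\int_0^1\Lambda_\eta(dv)\,m(d\eta).
\label{eq:renewal}
\end{equation}
In words, what the cuts leave over is a positive mixture of rescaled copies of
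$f_4$ itself.

Integrate Eq.~(\ref{eq:renewal}) against $dw/w$. Every dilate of $f_4$ has the
same finite integral, and $\phi$ has a positive one. The total mass $|\Lambda|$
is therefore less than $1$. Let $M=\sup_c\Delta_c[f_4]$, which is finite
because $\cV$ is bounded. Applying $\Delta_c$ to Eq.~(\ref{eq:renewal}), we get
\begin{equation}
\Delta_c[f_4]=\Delta_c[\phi]+\int\Delta_{cv}[f_4]\,\Lambda(dv)\le|\Lambda|\,M .
\end{equation}
Hence $M\le|\Lambda|M$, and so $M\le0$.

\vspace{0.3cm}\noindent{\bf The sizes $N>4$}

A beta integral in the variable $v^2$ gives
\begin{equation}
f_N(w)=C_N\int_0^1f_4(w/v)\,v^{2k+5}(1-v^2)^{(N-6)/2}\,dv
\end{equation}
with $C_N>0$, and the weight is integrable for $N>4$. Thus
$\Delta_c[f_N]\le0$. This completes the proof of Theorem 1(a).

\subsection{The case $q<1$ and $N=2,3$}

For $q<1$ a response specifies a region which surely contains the stimulus. A
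better code must be able to produce such a region with the same statistics.
The next lemma expresses this, by the averaging over translations that is
customary for location experiments \cite{Boll55,Torgersen91}. We state it for
any $d$, with $\BB$ the closed unit ball of $\mathbb{R}^d$.

\begin{lemma}
Let $q<1$, and let $\cE\succeq\cE'$ be codes with common $(q,N,d)$ and scale
matrices $S,S'$. Let $K$ range over the sets $y+w'S'\BB$ with
$y\in\mathbb{R}^d$ and $0<w'\le1$. Let $\Phi(\theta,K)\in[0,1]$ be measurable
and invariant under joint translations of $\theta$ and $K$. Then
\begin{equation}
E[\Phi(WS'\xi,\,WS'\BB)]\le E[\Phi^*(W)],\qquad
\Phi^*(w)=\sup_{K\supset wS\BB}E[\Phi(wS\xi,K)],
\label{eq:lem3}
\end{equation}
where an empty supremum is $0$.
\end{lemma}

\noindent{\it Proof.}
Draw $\theta$ uniformly from $[-L,L]^d$, draw $(Y,W)$ from $\cE$, and apply the
kernel to obtain data $(Y',W')$ of $\cE'$. Put $K=Y'+W'S'\BB$. Then
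$\theta\in K$ almost surely, and $E[\Phi(\theta,K)]$ is the left side of the
inequality, because $\xi$ is symmetric.

Given $(Y,W)$, the variables $\theta$ and $K$ are independent. Consider the
event $Y+S\BB\subset[-L,L]^d$, whose probability tends to $1$ as
$L\to\infty$. On it, the conditional law of $\theta$ is that of $Y+WS\xi$ with
a fresh $\xi$. The closed set $K$ must then contain the support $Y+WS\BB$
almost surely, so the conditional mean of $\Phi(\theta,K)$ is at most
$\Phi^*(W)$. Let $L\to\infty$. \hfill$\square$

\vspace{0.3cm}
Now let $d=1$, in units such that $S=1$ and $S'=\rho$. Fix $\epsilon>0$. The
decoder names an interval $K$ containing $\mu$. It wins ($\Phi=1$) if $\mu$ is
within $\epsilon$ of the left end of $K$. If $K$ is longer than $2+2\epsilon$,
it also wins when $\mu$ is within $\epsilon$ of the right end. In all other
cases $\Phi=0$.

Put $e(t)=P(\xi\le-1+t)$. An interval $[-w,w]\subset K$ with $w\le1$ meets at
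most one winning zone, and it does so only within $\epsilon$ of one of its own
ends. Hence $\Phi^*(w)\le e(\epsilon/w)$. If $\cE_s\succeq\cE_{s'}$, Lemma 3
gives
\begin{equation}
E\left[e\!\left(\frac{\epsilon}{\rho W}\right)
\big(1+\one\{\rho W>1+\epsilon\}\big)\right]
\le E\left[e\!\left(\frac{\epsilon}{W}\right)\right].
\end{equation}
The ratio $e(t)/t^{k+1}$ is bounded and has a positive limit as $t\to0$.
Divide by $\epsilon^{k+1}$ and let $\epsilon\to0$. Dominated convergence and
Eq.~(\ref{eq:fN}) give the necessary condition
\begin{equation}
1+P_N(\rho)\le\rho^{k+1},\qquad
P_N(\rho)=\frac{\int_{1/\rho}^1w^{k+1}(1-w^2)^{(N-3)/2}\,dw}
{\int_0^1w^{k+1}(1-w^2)^{(N-3)/2}\,dw}.
\label{eq:nec}
\end{equation}
We have $P_3(\rho)=1-\rho^{-k-2}$, and $P_2\ge P_3$ because $(1-w^2)^{-1/2}$
is increasing. Thus Eq.~(\ref{eq:range}) contradicts Eq.~(\ref{eq:nec}) for
$N=2,3$. By the definition of $\succeq$, some finite task then has a strictly
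larger value for $\cE_{s'}$.

The left side of Eq.~(\ref{eq:range}) equals $2$ at $\rho=1$ and has slope $-1$
there, so the condition holds for $\rho$ slightly above $1$. Finally, two
stimuli at distance $2$ are distinguished without error by $\cE_s$ but not by
$\cE_{s'}$. This proves Theorem 1(b).

Equation (\ref{eq:nec}) explains the critical size. The gain $P_N(\rho)$ from
the second zone is of order $(\rho-1)^{(N-1)/2}$, while the cost
$\rho^{k+1}-1$ of the wider noise is of order $\rho-1$.

The effect is not confined to tiny changes in $s$. For $N=2$, $q=1/2$, $s=0$
and $s'=0.4$, we find
\[
1+P_2=1+\tfrac{19}{14}\sqrt{2/7}>1.72,\qquad \rho^3=1.4^{3/2}<1.66 .
\]
A pair of units with correlation $0.4$ therefore beats an uncorrelated pair at
some task, although its GFI is smaller by a factor of $1.4$.

\section{Discussion}

When the tuning of the units is heterogeneous, correlation may raise or lower
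the Fisher information \cite{Abbott99,Hu13}, and the stimulus may have several
components. For Gaussian codes, $\cE\succeq\cE'$ if and only if $G-G'$ is
positive semidefinite, written $G\ge G'$ \cite{Hansen74}. The next theorem
shows how far this criterion extends.

\begin{theorem}
Fix $N\ge2$, $1\le d\le N$ and $0<q<1+2/N$. The implication
$G\ge G'\Rightarrow\cE\succeq\cE'$ holds for all linear codes with these
parameters if and only if
\[
q=1,\qquad\mbox{or}\quad d=1\mbox{ and }q>1,\qquad
\mbox{or}\quad d=1\mbox{ and }N\ge4 .
\]
For $q<1$ and $d\ge2$, we have $\cE\succeq\cE'$ if and only if $G=G'$.
\end{theorem}

The case $q=1$ is the result just quoted, and $d=1$ was settled in Sec.~III.
Two cases remain.

\vspace{0.3cm}\noindent{\bf The case $q<1$ and $d\ge2$}

Codes with $G=G'$ are equivalent by Sec.~II. Conversely, let
$\cE\succeq\cE'$. By a linear change of $\theta$ and the spherical symmetry of
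$\xi$, we may take $S'=I$ and $S$ positive definite. No eigenvalue of $S$
exceeds $1$. Otherwise two stimuli at distance $2$ along the corresponding axis
would be distinguished without error by $\cE'$ but not by $\cE$.

Suppose that the least eigenvalue $\lambda$ of $S$ is below $1$, and fix
$r\in(\lambda,1)$. Let $\Phi=1$ if the ball $K$ has radius at least $r$ and
$\theta\in K$ lies within $\epsilon$ of $\partial K$, and let $\Phi=0$
otherwise. Since $P(W\ge r)>0$, the left side of the inequality
(\ref{eq:lem3}) is at least a positive multiple of $\epsilon^{k+1}$ for small
$\epsilon$.

To bound the right side, let $K\supset wS\BB$. The ball of radius
$w\lambda(1-|\xi|)$ about $wS\xi$ lies in $K$. Thus $\Phi(wS\xi,K)=1$ forces
$1-|\xi|\le\epsilon/(w\lambda)$, and the point $wS\xi/|\xi|$ is then within
$2\epsilon/\lambda$ of $\partial K$. The length and direction of $\xi$ are
independent, so
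\begin{equation}
\Phi^*(w)\le C\,(\epsilon/w)^{k+1}\,\omega_\epsilon(w),\qquad
\omega_\epsilon(w)=\sup_K
P\left\{{\rm dist}\big(wS\xi/|\xi|,\partial K\big)\le2\epsilon/\lambda\right\}.
\end{equation}
The supremum is over the compact family of balls that contain $wS\BB$ and have
radius in $[r,1]$.

We claim that $\omega_\epsilon(w)\to0$ as $\epsilon\to0$. If not, compactness
gives one such ball, with center $y$ and radius $R$, for which
$|wSn-y|^2=R^2$ on a set of unit vectors $n$ of positive measure. The unit
sphere is connected for $d\ge2$, so by analyticity the equation holds for all
$n$. Then $wS\BB$ is a ball of radius $R\ge r$, although its shortest
semi-axis is $w\lambda<r$. This proves the claim.

Since $E[W^{-k-1}]<\infty$, dominated convergence gives
$E[\Phi^*(W)]=o(\epsilon^{k+1})$, which contradicts Lemma 3. Hence $S=I$, that
is, $G=G'$.

\vspace{0.3cm}\noindent{\bf The case $q>1$ and $d\ge2$}

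Choose codes with $S=I$ and $S'={\rm diag}(1,\rho,1,\dots,1)$, where $\rho>1$.
Then $G\ge G'$. Suppose that a kernel turns $(Y,W)$ into $(Y',W')$, and
consider their joint laws. These laws have the same null sets for all
$\theta$, because the densities (\ref{eq:pdf}) are positive. With $e_1,e_2$
the first two coordinate vectors, put
\begin{equation}
Q(b)=W^2+|Y-be_2|^2,\qquad Q'(b)=W'^2+|S'^{-1}(Y'-be_2)|^2 .
\end{equation}
The likelihood ratios of $\theta=te_1+be_2$ against $\theta=be_2$ in the two
codes are
\begin{equation}
L=\left[1+\frac{t^2-2tY_1}{Q(b)}\right]^{1/(1-q)},\qquad
L'=\left[1+\frac{t^2-2tY_1'}{Q'(b)}\right]^{1/(1-q)}.
\end{equation}
They are bounded for fixed $t$, since $W,W'\ge1$. Under $\theta=be_2$ they have
the same law, by Eq.~(\ref{eq:red}), and $L'=E[L\,|\,Y',W']$. Therefore
$E[(L-L')^2]=E[L^2]-E[L'^2]=0$.

It follows that, almost surely, $L=L'$ for $t=\pm1$ and $b=0,\pm1$. Adding the
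values of $L^{1-q}$ at $t=\pm1$ gives $Q(b)=Q'(b)$ for these three values of
$b$. The second differences in $b$ are $2$ and $2/\rho^2$, a contradiction.
This completes the proof of Theorem 2.

\section{Conclusion}

We have compared $q$-Gaussian ensembles with known noise parameters by their
performance in all decoding tasks. The results are as follows:
(i) for $q\ge1$ or $N\ge4$, a more correlated ensemble can be simulated from a
less correlated one without knowledge of the mean;
(ii) for $q<1$ and $N=2,3$, every sufficiently small increase in correlation
helps some task, even though the GFI decreases;
(iii) for a stimulus with two or more components, a larger GFI matrix
guarantees a better code only at $q=1$, and for $q<1$ no two codes of the same
size with different GFI matrices are comparable.

Point (i) extends to any number of independent responses, by applying the
kernel to each. The negative statements (ii) and (iii) are proved for a single
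response. For $q<1$ and $N=2,3$, we have not determined which of the ratios
$\rho$ allowed by Eq.~(\ref{eq:nec}) actually give $\cE_s\succeq\cE_{s'}$.

\appendix*

\section{Proofs of the two identities}

\noindent{\bf Proof of Lemma 1}

By scaling, take $\ell+\ell'=1$. Map $[-1,1]$ affinely onto $[0,1]$. The
translate of $B_w$ that shares its left end with $B_1$ becomes
\begin{equation}
b_w(y)=\gamma\,w^{-2k-1}y^k(w-y)_+^k\qquad(0<y<1),
\end{equation}
where $\gamma$ does not depend on $w$. The translate that shares its right end
with $B_1$ becomes $b_w(1-y)$. Put
\begin{equation}
I_{\ell,\ell'}(y)=\int_\ell^1b_w(y)\,
\frac{k\ell\,(w-\ell)^{k-1}}{\ell'^{\,k}}\,dw .
\end{equation}
The weights in $I_{\ell,\ell'}$ and $I_{\ell',\ell}$ add up to the derivative
of $\phi_{\ell,\ell'}/(\ell\ell')^k$ on $(0,1)$. It therefore suffices to prove
\begin{equation}
I_{\ell,\ell'}(y)+I_{\ell',\ell}(1-y)=b_1(y).
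\label{eq:A}
\end{equation}

Substitute $w=1/(1+t)$, so that $w-y=w(1-y-ty)$, $w-\ell=w(\ell'-t\ell)$ and
$|dw|=w^2dt$. All powers of $w$ cancel, and
\begin{equation}
\frac{I_{\ell,\ell'}(y)}{b_1(y)}
=\int_0^\infty\left(1-\frac{ty}{1-y}\right)_+^k
\frac{k\ell}{\ell'}\left(1-\frac{t\ell}{\ell'}\right)_+^{k-1}dt
=P\{\ell(1-y)V_1>\ell'yV_2\}.
\end{equation}
Here $V_1,V_2$ are independent, with $P(V_i>t)=(1-t)^k$ on $[0,1]$. In the
same way, $I_{\ell',\ell}(1-y)/b_1(y)=P\{\ell'yV_1>\ell(1-y)V_2\}$. Exchanging
$V_1$ and $V_2$ shows that the two probabilities add up to $1$, which is
Eq.~(\ref{eq:A}). \hfill$\square$

\vspace{0.3cm}\noindent{\bf Proof of Lemma 2}

Write $\eta=\sqrt3\tan\alpha$ with $0<\alpha<\pi/6$. For $j=0,1,2$, put
$x_j=\cos(\alpha+2\pi j/3)$ and $y_j=\sin(\alpha+2\pi j/3)$. Then
\begin{equation}
x_0=w_\eta,\qquad x_1=-\frac{1+\eta}{2}\,x_0,\qquad
x_2=-\frac{1-\eta}{2}\,x_0,
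\end{equation}
and $y_0,y_1>0>y_2$. The triple-angle formulas read
$4x_j^3=3x_j+\cos3\alpha$ and $4x_j^2y_j=y_j+\sin3\alpha$. The sums
$T_n=\sum_jx_j^ny_j$ therefore satisfy
\begin{equation}
T_0=T_1=0,\qquad T_2=\tfrac34\sin3\alpha,\qquad
4T_{n+3}=3T_{n+1}+T_n\cos3\alpha .
\end{equation}
Since $\sin3\alpha$ and $\cos3\alpha$ are positive, $T_n\ge0$ for all $n$.
Moreover $T_3=0$. On the other hand,
\[
T_3=\psi(x_0)-\psi(|x_1|)+\psi(|x_2|)=\psi(w_\eta)-D(w_\eta,\eta),
\]
which proves the first assertion.

For $0<\zeta<1$ and $|x|<1$ we have
\begin{equation}
\sqrt{1-\zeta x^2}-\sqrt{1-x^2}
=\frac1\pi\int_\zeta^1\sqrt{\frac{t-\zeta}{1-t}}\;
\frac{x^2\sqrt{1-x^2}}{1-tx^2}\,dt .
\label{eq:abel}
\end{equation}
This follows from $x^2(t-\zeta)=(1-\zeta x^2)-(1-tx^2)$ and the elementary
integral
\[
\frac1\pi\int_\zeta^1\frac{dt}{(1-tx^2)\sqrt{(t-\zeta)(1-t)}}
=\frac{1}{\sqrt{(1-\zeta x^2)(1-x^2)}} .
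\]

Let $w=x_0\sqrt\zeta$. Put $x=x_j$ in Eq.~(\ref{eq:abel}), multiply by
$\zeta^{3/2}x_j^3\,{\rm sgn}\,y_j$, and sum over $j$. Because $T_3=0$, the left
side becomes $\psi(w)-D(w,\eta)$. On the right side we use
\[
\zeta^{3/2}\sqrt{(t-\zeta)_+}=t^2\,\psi\big(\sqrt{\zeta/t}\big),\qquad
\sum_j\frac{x_j^5y_j}{1-tx_j^2}=\sum_{n\ge0}T_{2n+5}\,t^n .
\]
The result is
\begin{equation}
\psi(w)-D(w,\eta)=\frac1\pi\int_0^1\psi\!\left(\frac{w}{x_0\sqrt t}\right)
\frac{t^2}{\sqrt{1-t}}\sum_{n\ge0}T_{2n+5}\,t^n\,dt
\qquad(0<w<x_0).
\end{equation}
The weight is nonnegative, and the integral vanishes for $w\ge x_0=w_\eta$.
The image of this weight under $t\mapsto v=x_0\sqrt t$ is the measure
$\Lambda_\eta$ of Eq.~(\ref{eq:lem2}). \hfill$\square$

\end{document}
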